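# Tight Guarantees for the Data-driven Projection Method in Conic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A large convex program becomes cheaper when its $n$ variables are restricted to a $k$-dimensional subspace learned from earlier instances. For convex quadratic programs (QPs) with $m$ linear inequalities and a bounded feasible region, Nguyen and Nguyen (2025) placed the pseudo-dimension of this task between $\Omega(nk)$ and $O(nk\min(m,k\log m))$, and left conic programs open. We determine the pseudo-dimension, up to absolute constants, for every product of orthants, second-order cones and semidefinite cones, whenever $4\le k\le n/2$. We need neither a bounded feasible region nor a constraint qualification. For one linear matrix inequality of order $m$, the answer is $\Theta(nk(m^2+\log k))$ if $m^2\le k$, and $\Theta(nk^2\log(2m^2/k))$ otherwise. The upper bound comes from the algebraic degree of a point on the central path. For the lower bound, we show that a matrix inequality of order $d\cdot\mathrm{poly}(r)$ in $O(d^2)$ variables can evaluate $d^2$ consecutive products of $r$ factors. We also treat solution matching, and semidefinite programs with linear objectives and bounded feasible regions.

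## 1 Introduction

Conic programs include linear programs (LPs), convex QPs, second-order cone programs and semidefinite programs (SDPs). When many similar large instances must be solved, one can substitute $x=Py$, where $P\in\mathbb R^{n\times k}$ and $k\ll n$, and optimize over $y$. The recovered point is always feasible, and any solver can be used.

Sakaue and Oki (2024) proposed learning $P$ from sample LPs. A sufficient sample size is given by the pseudo-dimension of the class $\mathcal L$ of projected optimal values. The main theorem of Nguyen and Nguyen (2025, Theorem 5.7) states that
$$\operatorname{Pdim}(\mathcal L)=O(nk\min(m,k\log m))$$
for convex QPs with $m$ linear inequalities and a bounded feasible region. Both papers prove the lower bound $\Omega(nk)$.

Their upper bounds enumerate active sets, so they apply only to polyhedra. The later elimination theorem of Nguyen and Nguyen (2026) does cover curved constraints. It yields $O(nk^2\log 2m)$ for a linear matrix inequality (LMI) of order $m$, and $O(nk^2\log 2p)$ for $p$ second-order cones. These bounds never fall below $nk^2$, however simple the constraints are.

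**Contributions.** Let the constraint cone consist of semidefinite blocks of total dimension $D$ and second-order cones of dimensions $n_1\ge\dots\ge n_p$. A linear inequality counts as a semidefinite block of order one. With logarithms in base two, define
$$
\Phi=\begin{cases}\displaystyle \log(2k)+D+\sum_{i=1}^p\log\big(2\min\{n_i,k/i\}\big),& D+p\le k,\\[3mm]
k\log\big(2(D+p)/k\big),& D+p>k.\end{cases}\tag{1}
$$

1. We prove $\operatorname{Pdim}(\mathcal L)=O(nk\Phi)$ for every such cone, without assuming a bounded feasible region (Theorem 5.3). This contains the main theorem of Nguyen and Nguyen (2025). It improves the elimination bound by a factor as large as $k/\log k$.
2. We prove $\operatorname{Pdim}(\mathcal L)=\Omega(nk\Phi)$ for each individual cone when $4\le k\le n/2$ (Theorem 5.9). The shattering has a constant gap, so it also determines the rate of uniform convergence (Corollary 5.10).
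3. We extend the upper bound to solution matching, and the tight bound to SDPs with linear objectives and bounded feasible regions (Section 6).

The main special cases are as follows.

| Constraints | Order of $\operatorname{Pdim}(\mathcal L)$ |
|---|---|
| One LMI of order $m$, $m^2\le k$ | $nk(m^2+\log k)$ |
| One LMI of order $m$, $m^2>k$ | $nk^2\log(2m^2/k)$ |
| $p\ge1$ second-order cones of dimension at least $k$ | $nk\log\binom{p+k}{k}$ |
| $m$ linear inequalities, $0\le m\le k$ | $nk(m+\log k)$ |
| $m$ linear inequalities, $m>k$ | $nk^2\log(2m/k)$ |

Thus an LMI of order $m$ has the same pseudo-dimension as $m^2$ linear inequalities, up to constants.

**Technical challenges and overviews.** A projected conic program may have a duality gap or no optimal solution, so its optimality conditions cannot be used directly. We replace its value by the objective at a point of a regularized central path. This is a single algebraic function of $P$, and two multihomogeneous Bézout counts bound its degree by $2^{O(\Phi)}$.

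For the lower bound, we store many bits in each entry of $P$ and recover them with a convex feasibility problem. The main difficulty is that an LMI of order $m$ must perform up to order $m^2$ sequential operations, so an operation cannot have a row of its own. When $m^2\gg k$, each operation must also have high degree while using only $O(1)$ variables. We pack the operations as straight paths in a layered graph and evaluate all of them with one matrix inverse. The resulting constraint is not convex. We convexify it with one small auxiliary matrix, and a single trace inequality then forces every variable to its intended value.

## 2 Related Works

**Projection methods.** Vu et al. (2019) analyze random projections for QPs over a ball. Our learning model is that of Sakaue and Oki (2024) and Nguyen and Nguyen (2025). For bounded polyhedra, the upper bound in the last row of the table can already be read from the predicate count in the latter paper. Iwata and Sakaue (2025) and Iwata and Futami (2025) study projections generated by neural networks.

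**Data-driven algorithm design.** Balcan (2020) surveys this area. Le, Nguyen, and Nguyen (2026) and Nguyen and Nguyen (2026) give general bounds for losses defined by polynomial formulas. Their lower bounds use specially built objectives and do not concern projected conic programs.

**Algebraic degree of optimization.** Nie, Ranestad, and Sturmfels (2010) and Nie and Ranestad (2009) compute the degrees of generic semidefinite and polynomial programs. Closest to our upper bound, Fawzi and Safey El Din (2018) apply Bézout's theorem to the optimality conditions of an SDP. They obtain degree at most $2^{m^2}$ and show that the exponent has the right order. A large complex degree does not by itself give a large shattered set.

**Origins of the lower-bound tools.** Bit extraction is standard for neural networks (Bartlett et al. 2019). Our decoder for linear inequalities is a deformed product (Amenta and Ziegler 1999). Kalmanovich and Kontorovich (2026) use essentially this decoder, including the tangents to a parabola, to determine the VC-dimension of polytopes with few vertices. Isolating independent products by scaling goes back to Strassen (1987); see Vrana and Christandl (2017) for longer products. The logarithm in Lemma 5.4 has the same origin as the one for unions of concepts (Eisenstat and Angluin 2007; Csikós, Mustafa, and Kupavskii 2019). To our knowledge, the semidefinite and second-order decoders are new.

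## 3 Backgrounds on Learning Theory

### 3.1 Pseudo-dimension

Let $\mathcal L$ be a class of functions $\Pi\to[-H,0]$, and write $[N]=\{1,\dots,N\}$.

**Definition 1.** Instances $\pi_1,\dots,\pi_N$ are *shattered* if, for some thresholds $r_i$, the vectors $(\mathbf 1[\ell(\pi_i)\ge r_i])_{i\in[N]}$ with $\ell\in\mathcal L$ exhaust $\{0,1\}^N$. The largest such $N$ is $\operatorname{Pdim}(\mathcal L)$.

The instances are *gap-shattered* if, for every $\sigma\in\{0,1\}^N$, some $\ell\in\mathcal L$ has $\ell(\pi_i)\le-3H/4$ when $\sigma_i=1$ and $\ell(\pi_i)\ge-H/4$ when $\sigma_i=0$. Gap-shattered instances are shattered.

**Theorem 3.1** (Pollard 1984; Li, Long, and Srinivasan 2001). *For $N$ independent samples, let $\operatorname{dev}_N$ be the supremum over $\mathcal L$ of the absolute difference between the empirical and population means. Then $\mathbb E\operatorname{dev}_N=O(H\sqrt{\operatorname{Pdim}(\mathcal L)/N})$. Moreover, $O(H^2\epsilon^{-2}(\operatorname{Pdim}(\mathcal L)+\log(1/\delta)))$ samples ensure $\operatorname{dev}_N\le\epsilon$ with probability at least $1-\delta$.*

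### 3.2 Counting Tools

**Theorem 3.2** (Warren 1968). *Given $N\ge\nu$ nonzero polynomials of degree at most $\Delta\ge1$ on $\mathbb R^\nu$, the set where none vanishes has at most $(C\Delta N/\nu)^\nu$ connected components, where $C$ is an absolute constant.*

**Theorem 3.3** (Multihomogeneous Bézout bound; Morgan and Sommese 1987). *Split the unknowns of a square polynomial system into groups of sizes $k_1,\dots,k_s$. Suppose equation $i$ has degree at most $\delta_{ig}$ in group $g$. Then the number of isolated complex solutions is at most the coefficient of $\prod_g a_g^{k_g}$ in $\prod_i\sum_g\delta_{ig}a_g$.*

This coefficient counts the ways of assigning $k_g$ equations to each group $g$, weighted by the product of the corresponding degrees.

**Lemma 3.4** (Sauer 1972). *A subset of $\{0,1\}^N$ with VC-dimension $d\ge1$ has at most $(eN/d)^d$ elements.*

## 4 Problem Settings

### 4.1 Original and Projected Conic Programs

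Let $\mathbb S^m_+$ be the positive semidefinite cone in the space $\mathbb S^m$ of symmetric matrices of order $m$. For $\nu\ge2$, let $\mathbb L^\nu=\{s\in\mathbb R^\nu:s_1\ge\|(s_2,\dots,s_\nu)\|\}$. Fix
$$K=\prod_j\mathbb S_+^{m_j}\times\prod_{i=1}^p\mathbb L^{n_i},\qquad D=\sum_j\frac{m_j(m_j+1)}2,\qquad n_1\ge\dots\ge n_p,$$
with ambient space $\mathcal E$. Either product may be empty.

An instance $\pi=(Q,c,A,b)$ consists of $Q\in\mathbb S^n_+$, $c\in\mathbb R^n$, a linear map $A:\mathbb R^n\to\mathcal E$, and $b\in\mathcal E$. With $f(x)=\frac12x^\top Qx+c^\top x$, its original and projected values are
$$\operatorname{OPT}(\pi)=\inf\{f(x):b-Ax\in K\},\qquad \ell(P,\pi)=\inf\{f(Py):b-APy\in K\}.$$

**Assumption 1.** The origin is feasible, that is, $b\in K$. Also, $\operatorname{OPT}(\pi)\ge-H$ for a fixed $H>0$.

It follows that $\ell(P,\pi)\in[-H,0]$. The setting of Nguyen and Nguyen (2025) has $p=0$ and all $m_j=1$. They also assume a bounded feasible region, which forces $D=m>n$.

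### 4.2 Data-driven Learning of the Projection Matrix

Let $\Pi$ be the set of instances satisfying Assumption 1, and let $\mathcal P$ be the set of $n\times k$ matrices of full column rank. The learner receives independent samples from an unknown distribution on $\Pi$ and seeks $P\in\mathcal P$ with small expected loss.

**Object of study.** We determine the pseudo-dimension of $\mathcal L=\{\ell(P,\cdot):P\in\mathcal P\}$. By Theorem 3.1, it controls the excess loss of empirical risk minimization. Implied constants are absolute unless stated otherwise.

## 5 Generalization Guarantee for the Data-driven Projection Method for Conic Programs

### 5.1 Regularizing via a Barrier

Let $J=\operatorname{diag}(1,-1,\dots,-1)$. On the interior of $K$, consider the standard convex barrier
$$\mathcal B=-\sum_j\log_e\det S_j-\sum_i\log_e(s_i^\top Js_i).$$
Let $\mathbf e\in\operatorname{int}K$ consist of identity matrices and first coordinate vectors. For $\gamma,\mu>0$ and any $P\in\mathbb R^{n\times k}$, define
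$$y(P)=\arg\min_y\Big\{f(Py)+\frac\gamma2\|y\|^2+\mu\,\mathcal B(b+\mu\mathbf e-APy)\Big\},\qquad v(P)=f(Py(P)).\tag{2}$$

The domain of this objective contains $y=0$. The objective has Hessian at least $\gamma I$ and tends to infinity at the boundary of its domain. Hence $y(P)$ exists and is unique. By the implicit function theorem, it is continuous in $P$.

**Lemma 5.1.** *Given $\pi\in\Pi$, finitely many matrices $P$, and $\delta>0$, there are $\gamma,\mu>0$ such that $|v(P)-\ell(P,\pi)|<\delta$ for all these matrices.*

*Proof.* Fix $P$. Let $y_\gamma$ minimize $g(y)=f(Py)+\frac\gamma2\|y\|^2$ subject to $b-APy\in K$. Every feasible $y$ satisfies $\ell(P,\pi)\le f(Py_\gamma)\le g(y)$. Therefore $f(Py_\gamma)\to\ell(P,\pi)$ as $\gamma\to0$.

Now fix $\gamma$ and let $\mu\le1$ tend to zero. For a constant $C$ independent of $\mu$ and $y$,
$$\mathcal B(b+\mu\mathbf e-APy_\gamma)\le C\log(1/\mu),\qquad \mathcal B(b+\mu\mathbf e-APy)\ge-C(1+\|y\|).$$
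Consequently,
$$g(y(P))\le g(y_\gamma)+C\mu\log(1/\mu)+C\mu(1+\|y(P)\|).$$
By strong convexity, $y(P)$ stays bounded. Each limit point is feasible and has $g$-value at most $g(y_\gamma)$, so $y(P)\to y_\gamma$. Choose first $\gamma$ and then $\mu$ small enough for all the given matrices. ∎

### 5.2 The Algebraic Degree of the Regularized Value

**Lemma 5.2.** *For every $\pi\in\Pi$ and $\gamma,\mu>0$, there is a nonzero real polynomial $G$ of degree $2^{O(\Phi)}$ such that $G(P,v(P))=0$ for all $P\in\mathbb R^{n\times k}$.*

*Proof sketch.* The optimality conditions of (2) form a nonsingular polynomial system. We restrict $(P,v)$ to a generic line and apply Theorem 3.3, with a different grouping of the unknowns for each case of (1). Appendix A gives the full proof.

### 5.3 Pseudo-dimension Upper Bound for the Original Function Class

**Theorem 5.3.** *For every cone $K$ as in Section 4.1 and all $1\le k\le n$, we have $\operatorname{Pdim}(\mathcal L)=O(nk\Phi)$.*

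*Proof.* Suppose $N\ge nk$ instances are shattered with thresholds $r_i$, and fix $2^N$ witnessing matrices. Lower the thresholds slightly so that no witness has a tie. By Lemma 5.1, there are regularized values $v_i$ for which the functions $v_i-r_i$ take all $2^N$ strict sign patterns on the witnesses.

Let $G_i$ be the polynomials from Lemma 5.2, of degree at most $\Delta=2^{O(\Phi)}$. The polynomial $G_i(\cdot,r)$ vanishes identically for only finitely many $r$. After a further small change of the thresholds, every $G_i(\cdot,r_i)$ is therefore nonzero. Since the $v_i$ are continuous, we can move the witnesses off the zero sets of these polynomials without changing any sign.

If $v_i(P)=r_i$, then $G_i(P,r_i)=0$. Thus the sign pattern is constant on each component of the complement of the zero sets. Theorem 3.2 gives $2^N\le(C\Delta N/(nk))^{nk}$, and hence $N=O(nk\log 2\Delta)$. ∎

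### 5.4 Lower Bound of Pseudo-dimension

Throughout this subsection and Appendix B, $4\le k\le n/2$. The term $\log(2k)$ in (1) is present even without constraints.

**Lemma 5.4.** *The class $\mathcal L$ gap-shatters $\Omega(nk\log k)$ instances with $A=0$ and $b=0$.*

*Proof sketch.* Each diagonal of $P$ stores a permutation. A change of scale isolates one diagonal, and a least-squares problem tests one bit of the position of a given symbol. See Appendix B.1.

The remaining terms come from the following object.

**Definition 2.** A *$B$-bit decoder with $w$ variables* consists of affine maps $L_1,\dots,L_B:\mathbb R^2\times\mathbb R^w\to\mathcal E$ and points $\theta_\sigma\in\mathbb R^2$, for $\sigma\in\{0,1\}^B$, such that
$$\big(\exists\,\xi\in\mathbb R^w:\ L_i(\theta_\sigma,\xi)\in K\big)\iff\sigma_i=1.$$

**Lemma 5.5.** *If $K$ has a $B$-bit decoder with at most $k/2$ variables, then $\mathcal L$ gap-shatters $\Omega(nkB)$ instances.*

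*Proof sketch.* The matrix $P$ stores $\Omega(nk)$ points $\theta_\sigma$. An instance selects one of them and asks for one of its bits. See Appendix B.2.

Our decoders use $\theta_\sigma=(t,h)$. The number $t$ carries the bits, and $h$ bounds a trace. The next lemma shows how this bound turns convex inequalities into equations. Here $\|\cdot\|_1$ is the trace norm.

**Lemma 5.6** (Pinning). *Let $\mathcal C$ be a convex set of block-diagonal symmetric matrices, and let $Y^*\in\mathcal C$. Suppose a map $F$ satisfies $F(Y^*)=Y^*$ and, for all $Y\in\mathcal C$ near $Y^*$,*
$$Y\succeq F(Y),\qquad\|F(Y)-F(Y^*)\|_1\le\tfrac13\|Y-Y^*\|_1.$$
*Then $Y^*$ is the only point of $\mathcal C$ with trace at most $\operatorname{tr}Y^*$.*

*Proof.* By convexity, it suffices to consider such a point $Y$ near $Y^*$. Put $U=Y-Y^*$ and $V=F(Y)-F(Y^*)$. Then $U-V\succeq0$ and $\operatorname{tr}U\le0$, so
$$\|U\|_1\le\operatorname{tr}(U-V)+\|V\|_1\le2\|V\|_1\le\tfrac23\|U\|_1.$$
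Hence $U=0$. ∎

The following is our main construction.

**Lemma 5.7** (Semidefinite decoder). *Let $r\ge2$ and $d_j\ge0$ be integers with $r^{10}d_j\le m_j$ and $T=\sum_jd_j^2\ge2$. Then $K$ has a decoder with $\lfloor T/2\rfloor\lfloor\log r\rfloor$ bits and at most $4T$ variables.*

*Proof sketch.* We place $d^2$ products on straight paths in a layered graph with adjacency matrix $X$. They can be read from the inverse of $(I-X)(I-X)^\top$. The term $XX^\top$ has the wrong curvature for an LMI, but it equals $I\otimes\Gamma(X)$ minus a Gram matrix, where $\Gamma(X)$ has order only $d$. We replace $\Gamma(X)$ by a variable and apply Lemma 5.6. See Appendix B.3.

The cone $K$ can also express $\bar m=\sum_jm_j+p$ linear inequalities, using diagonal entries and first coordinates.

**Lemma 5.8** (Linear and second-order decoders). *Let $T\ge1$. All parameters below are integers.*

1. *If $r\ge2$ and $4rT\le\bar m$, then $K$ has a decoder with $T\lfloor\log r\rfloor$ bits and $2T$ variables.*
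2. *If $r_1\ge\dots\ge r_T\ge2$, $4T+3\le p$, and $r_g+3\le n_{4g+3}$ for all $g$, then $K$ has a decoder with $\sum_g\lfloor\log r_g\rfloor$ bits and at most $6\sum_gr_g$ variables.*

*Proof sketch.* We compose oscillating differences of convex functions and apply Lemma 5.6 to their epigraphs. See Appendix B.4.

**Theorem 5.9.** *For every cone $K$ as in Section 4.1 and all $4\le k\le n/2$, the class $\mathcal L$ gap-shatters $\Omega(nk\Phi)$ instances. Consequently,*
$$\operatorname{Pdim}(\mathcal L)=\Theta(nk\Phi).$$

Appendix B.5 proves this by choosing the parameters in Lemmas 5.7 and 5.8.

**Corollary 5.10.** *For $4\le k\le n/2$ and $N\ge Cnk\Phi$, where $C$ is a sufficiently large absolute constant, the supremum of $\mathbb E\operatorname{dev}_N$ over distributions on $\Pi$ is $\Theta(H\sqrt{nk\Phi/N})$.*

*Proof.* Theorems 3.1 and 5.3 give the upper bound. For the lower bound, take the uniform distribution on $N_0=\Theta(nk\Phi)$ gap-shattered instances, where $2\le N_0\le N$. Let $\hat p_i$ be their empirical frequencies.

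Consider the witnesses for the pattern $\mathbf 1[\hat p_i>1/N_0]$ and for its complement. Their signed deviations differ by at least $\frac H2\sum_i|\hat p_i-1/N_0|$. Each $N\hat p_i$ is binomial with variance at least $1/2$, so its mean absolute deviation is of the order of its standard deviation. The sum therefore has expectation $\Omega(\sqrt{N_0/N})$. ∎

## 6 Extension to Other Settings

### 6.1 Learning to Match the Optimal Solution

Restrict to instances with $Q\succ0$. Let $x^*$ be the original optimal solution, and let $x_P$ be the optimal solution within the range of $P$. Following Nguyen and Nguyen (2025), let $\mathcal L_{\rm match}$ be the class of losses $\|x^*-x_P\|^2$.

**Theorem 6.1.** *We have $\operatorname{Pdim}(\mathcal L_{\rm match})=O(nk\Phi)$.*

*Proof.* Replace $v(P)$ by $\|x^*-Py(P)\|^2$. In the proof of Lemma 5.1, strong convexity of $f$ gives $Py_\gamma\to x_P$, so the approximation still holds. Appendix A uses only that the expression defining $v$ has degree at most two in each of $P$ and $y$. Hence Lemma 5.2 and the proof of Theorem 5.3 apply. ∎

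### 6.2 Linear Objectives and Bounded Feasible Regions

An LMI of order $m$ can bound a region in $\mathbb R^n$ only if $A$ is injective, which requires $m\ge\sqrt n$. Up to a constant factor, our lower bound holds throughout this range.

**Theorem 6.2.** *Let $K=\mathbb S^m_+$, $m\ge16\sqrt n$, $4\le k\le n/2$, and $R>0$. Restrict $\Pi$ to instances with $Q=0$ whose feasible region lies in the ball of radius $R$. The pseudo-dimension is then $\Theta(nk^2\log(m^2/k))$.*

The proof is in Appendix C.

## 7 Conclusion and Future Works

We determined the pseudo-dimension of projection learning for every product of linear, second-order and semidefinite constraints. Our hard instances have coefficients of very different magnitudes, so smaller bounds may hold for well-conditioned families. Our lower bounds concern pseudo-dimension and uniform convergence, and we do not claim a lower bound against every learning algorithm. Exponential cones and integer variables need other arguments.

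## A Proofs for Section 5.2

*Proof of Lemma 5.2.*

**The polynomial system.** Let $S$ be the block-diagonal semidefinite part of $b+\mu\mathbf e-APy$, and let $s_1,\dots,s_p$ be its second-order parts. Let $A_0,A_1,\dots,A_p$ be the corresponding parts of $A$. Fix $j\in\{0,\dots,p\}$, to be chosen below.

The unknowns are $v$ and $u=(y,Z,\lambda_1,\dots,\lambda_p,z_{j+1},\dots,z_p)$. Here $Z$ is symmetric with the block structure of $S$, and $z_i$ has $n_i$ coordinates. Consider the equations

- (a) $SZ+ZS=2\mu I$;
- (b) $\lambda_i\,s_i^\top Js_i=2\mu$ for $i\le p$;
- (c) $z_i=\lambda_iJs_i$ for $i>j$;
- (d) $\gamma y+P^\top\big(QPy+c+A_0^*Z+\sum_{i\le j}\lambda_iA_i^\top Js_i+\sum_{i>j}A_i^\top z_i\big)=0$;
- (e) $v=f(Py)$.

Equation (a) is the symmetrized centrality condition of Alizadeh, Haeberly, and Overton (1998). The numbers of scalar equations and unknowns both equal
$$N_{\rm eq}=k+D+p+\sum_{i>j}n_i+1.$$

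At $y=y(P)$ we have $S\succ0$ and $s_i^\top Js_i>0$. In particular, $Z\mapsto SZ+ZS$ is invertible. Thus (a), (b), (c) and (e) have a nonsingular Jacobian in $(Z,\lambda,z,v)$ and determine these unknowns, with $Z=\mu S^{-1}$. After their elimination, the left side of (d) is the gradient of the objective in (2), whose Hessian is positive definite. We obtain a continuous real solution $(u(P),v(P))$ at which the full Jacobian in $(u,v)$ is nonsingular.

**Reduction to isolated solutions.** Consider the complex solutions $(P,u,v)$ at which this Jacobian is nonsingular. They form a smooth variety of dimension $nk$ that is locally a graph over $P$. Our real solutions form a connected set, so they lie in one connected component $\mathcal W$. Being smooth and connected, $\mathcal W$ is irreducible.

Let $\mathcal Z$ be the Zariski closure of the image of $\mathcal W$ under $(P,u,v)\mapsto(P,v)$. It is irreducible and has dimension at most $nk$. Its projection to the $P$-space contains an open set, so its dimension is exactly $nk$. Hence $\mathcal Z=\{G=0\}$ for an irreducible complex polynomial $G$. The real or imaginary part of $G$ gives the required real polynomial, and it remains to bound $\deg G$.

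The image of $\mathcal W$ is constructible, so it contains a dense Zariski-open subset of $\mathcal Z$. A generic line $\zeta\mapsto(P_0+\zeta P_1,v_0+\zeta v_1)$ meets $\mathcal Z$ in $\deg G$ distinct points, all in this subset. Substituting the line into (a)–(e) gives a square system in $(\zeta,u)$. Each intersection point lifts to a solution lying in $\mathcal W$.

These solutions are isolated. Indeed, any sufficiently close solution also lies in $\mathcal W$, so it projects to the finite intersection of the line with $\mathcal Z$. It therefore has the same $\zeta$, and the local graph property gives the same $u$. Thus Theorem 3.3 bounds $\deg G$. Every equation has degree at most two in $\zeta$.

**The case $D+p>k$.** Take $j=p$ and use the groups $\zeta$, $y$ and $(Z,\lambda)$. The degrees in these groups are at most $2$, $2$ and $1$. Hence
$$\deg G\le2N_{\rm eq}\,2^k\binom{k+D+p}{k}=2^{O(k\log(2(D+p)/k))}.$$

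**The case $D+p\le k$.** Let $j$ be the largest index with $n_j\ge k/j$, or zero if there is none. For $i\le j$ we have $\min\{n_i,k/i\}\ge k/j$. For $i>j$ this minimum equals $n_i$. In particular, $N_{\rm eq}\le(k+1)^2$. Use the following groups, omitting empty ones:

- the variable $\zeta$;
- $(\lambda_1,\dots,\lambda_j)$, which occurs with degree at most one, in at most $k+j$ equations;
- each single $\lambda_i$ with $i>j$, which occurs with degree at most one, in at most $n_i+1$ equations;
- $(y,Z,z)$, in which the $D+p+1$ equations (a), (b), (e) have degree at most two and the others have degree at most one.

This gives
$$\deg G\le2N_{\rm eq}\binom{k+j}{j}\,2^{D+p+1}\prod_{i>j}(n_i+1).$$
For $j\ge1$ we have $\log\binom{k+j}{j}=O(j\log(2k/j))$. Also $p\le\Phi$, since every term of the sum in (1) is at least one. Therefore $\deg G=2^{O(\Phi)}$. ∎

## B Proofs for Section 5.4

### B.1 Proof of Lemma 5.4

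Let $q\ge2$ be the largest power of two not exceeding $k/2$. For each $s\in\{0,\dots,n-k-q\}$, choose a permutation $t_s$ of $[q]$. There are at least $n/4$ such indices. Put $t_s=0$ for all other integers $s$.

For $\eta>0$, let $Py=(y,\Theta y)$, where the only nonzero entries of $\Theta\in\mathbb R^{(n-k)\times k}$ are
$$\Theta_{s+j,\,j}=\eta^{s^2}t_s(j),\qquad j\in[q].$$
Write $x=(y,x')$. For a fixed $s$ and $j\in[q]$, define linear functions of $x$ by
$$u_j=\eta^{-2sj}y_j,\qquad u_j'=\eta^{-s^2-2sj}x'_{s+j}.$$
On the range of $P$, the vector $u$ is arbitrary and
$$u'_j=\sum_{i=1}^q\eta^{(j-i)^2}t_{s+j-i}(i)\,u_i.$$
As $\eta\to0$, this linear function of $u$ converges to $t_s(j)u_j$.

For $\beta\in[\log q]$, let $\mathcal S_\beta$ be the set of $j\in[q]$ such that bit $\beta$ of $j-1$ is one. For $g\in[q]$, let instance $(s,g,\beta)$ have objective
$$H\Big[\Big(\sum_{j\in\mathcal S_\beta}u_j-1\Big)^2-1+\sum_{j=1}^q\Big(4q(u_j'-gu_j)^2+\tfrac14u_j^2\Big)\Big].$$
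It is convex, vanishes at the origin, and is at least $-H$.

On the range of $P$, its Hessian in $u$ is at least $(H/2)I$. As $\eta\to0$, its minimum therefore converges to the minimum of the limiting quadratic, which is
$$-\frac{H\varrho}{1+\varrho},\qquad\text{where }\ \varrho=\sum_{j\in\mathcal S_\beta}\frac1{4q(t_s(j)-g)^2+1/4}.$$
If $t_s^{-1}(g)\in\mathcal S_\beta$, then $\varrho\ge4$ and the limit is at most $-4H/5$. Otherwise $\varrho\le1/4$ and the limit is at least $-H/5$. There are finitely many choices of permutations and instances, so one small $\eta$ gives the bounds $-3H/4$ and $-H/4$ in all cases.

For fixed $s$, the $N_0=q\log q$ answers depend only on $t_s$, and they determine it. They thus form $q!\ge2^{N_0/2}$ patterns. Since $(10e)^{N_0/10}<2^{N_0/2}$, Lemma 3.4 gives a shattered subset of size at least $N_0/10$. The permutations can be chosen independently, so the union of these subsets over $s$ is gap-shattered. ∎

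### B.2 Proof of Lemma 5.5

Write $y=(\tau,\xi)\in\mathbb R^{k-w}\times\mathbb R^w$ and $x=(\tau,\xi,x')$. Let $Py=(\tau,\xi,\Theta\tau)$, where $\Theta\in\mathbb R^{(n-k)\times(k-w)}$. Form $\lfloor(n-k)/2\rfloor$ disjoint pairs of coordinates of $x'$, and denote pair $a$ by $x'_a$. In row pair $a$ and column $j$ of $\Theta$, store $\theta_{\sigma(a,j)}$ for an arbitrary string $\sigma(a,j)$.

Write $L_i=L_i^0+L_i'$, with $L_i^0$ constant and $L_i'$ linear. Instance $(a,j,i)$ has the constraint
$$\tau_jL_i^0+L_i'(x'_a,\xi)\in K\tag{3}$$
and the objective
$$H\Big[(\tau_j-1)^2-1+\lambda\|\xi\|^2+\Lambda\sum_{j'\ne j}\tau_{j'}^2\Big],$$
where $\lambda,\Lambda>0$. These $\Omega(nkB)$ instances satisfy Assumption 1.

If $\sigma(a,j)_i=1$, take $\tau=e_j$ and a vector $\xi$ supplied by the decoder. There are finitely many cases, so one small $\lambda$ makes the loss at most $-3H/4$ in all of them. Fix this $\lambda$.

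Suppose that $\sigma(a,j)_i=0$ and that the loss is below $-H/4$ for arbitrarily large $\Lambda$. Then there are feasible points with
$$(\tau_j-1)^2+\lambda\|\xi\|^2+\Lambda\sum_{j'\ne j}\tau_{j'}^2\le\tfrac34.$$
A subsequence converges to a feasible point with $\tau=\tau_je_j$ and $\tau_j>0$. Dividing (3) by $\tau_j$ contradicts Definition 2. By finiteness again, one large $\Lambda$ works for all instances and all choices of strings. ∎

### B.3 Proof of Lemma 5.7

The construction has a small parameter $\varepsilon>0$. In this proof only, implied constants may depend on everything except $\varepsilon$.

**Step 1: A program that extracts digits.** Let $\mathcal I_a=[a-\frac14,a+\frac14]$ for $a\in[r]$, and let $\chi(z)=\kappa\prod_{a=1}^r(z-a)$. This polynomial has opposite signs at the ends of each $\mathcal I_a$. Choose $\kappa$ so large that $\chi(\mathcal I_a)\supseteq[0,r+1]$ for all $a$.

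Split $\sigma$ into $\lfloor T/2\rfloor$ words of $\lfloor\log r\rfloor$ bits, and let word $i$ be the binary expansion of $a_i-1$. Taking preimages in reverse order gives a number $t=t_\sigma$ such that
$$z_1=t,\qquad z_{i+1}=\chi(z_i),\qquad z_i\in\mathcal I_{a_i}\qquad(i\le\lfloor T/2\rfloor).$$
Put $v_{2i-1}=z_i^2$ and $v_{2i}=z_{i+1}$, and put $v_T=1$ if $T$ is odd. The resulting vector $v^\sigma$ solves a system
$$v_g=\prod_{l=1}^r\alpha_{g,l}(t,v_1,\dots,v_{g-1}),\qquad g\in[T],\tag{4}$$
where the $\alpha_{g,l}$ are affine and independent of $\sigma$. We call these equations *gates*.

**Step 2: Packing the gates in graphs.** For each block with $d=d_j\ge1$, take the vertices $(l,u)$ with $0\le l\le r$ and $0\le u<rd$. There are $\rho d$ of them, where $\rho=r(r+1)$. For each $(a,a')\in\{0,\dots,d-1\}^2$, include the directed *straight path* through
$$\big(l,\ ra+l(a'-a)\big),\qquad l=0,\dots,r.$$
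It has source $(0,ra)$, sink $(r,ra')$ and slope $a'-a$. An edge determines the slope and source of its straight path, so these $d^2$ paths are edge-disjoint.

Assign the gates to the straight paths, block by block, in order of nondecreasing slope within each block. Any other directed path with the same endpoints as the path of gate $g$ has the same average slope. It therefore has an edge of strictly larger slope, and **that edge belongs to a gate later than $g$**.

Put $\omega_g=\varepsilon^{(r+1)^g}$. For $g'>g$, the ratio $\omega_{g'}/(\varepsilon\omega_g^r)$ is a positive integer power of $\varepsilon$. Give edge $l$ of gate $g$ the weight $\omega_g\alpha_{g,l}(t,v)$, and let $X=X(t,v)$ be the weighted adjacency matrix of the block. It is nilpotent, and the entries of $(I-X)^{-1}$ are sums over directed paths. Writing $[\cdot]_g$ for the entry indexed by the source and sink of gate $g$, we obtain
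$$\omega_g^{-r}\big[(I-X)^{-1}\big]_g=\prod_{l=1}^r\alpha_{g,l}(t,v)+\varepsilon R_g(\varepsilon,t,v)\tag{5}$$
for a polynomial $R_g$.

**Step 3: Convexification.** Split $X$ into row blocks $X_1,\dots,X_\rho\in\mathbb R^{d\times\rho d}$, and put
$$\widehat X=\sqrt\rho\,[X_1\ \cdots\ X_\rho],\qquad\Gamma(X)=\widehat X\widehat X^\top\in\mathbb S^d.$$
For $u=(u_1,\dots,u_\rho)\in(\mathbb R^d)^\rho$,
$$u^\top\big(I_\rho\otimes\Gamma(X)-XX^\top\big)u=\rho\sum_{i,i'}\|X_i^\top u_{i'}\|^2-\Big\|\sum_iX_i^\top u_i\Big\|^2.$$
The right side is a fixed quadratic form in the vector $(X_i^\top u_{i'})_{i,i'}\in\mathbb R^{\rho^3d}$. This form is positive semidefinite by the Cauchy–Schwarz inequality. Taking its square root gives a matrix $W(X)\in\mathbb R^{\rho d\times\rho^3d}$, linear in $X$, such that
$$I_\rho\otimes\Gamma(X)-XX^\top=W(X)W(X)^\top.\tag{6}$$

The variables of the block are $Y\in\mathbb S^{2d}$, indexed by its sources and sinks, and $C\in\mathbb S^d$. Together they have at most $4d^2$ coordinates. For every gate, substitute
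$$v_g=\frac{[Y]_g}{\varepsilon\omega_g^r},\tag{7}$$
using the matrix $Y$ of the gate's own block. Each $X$ is now affine in $t$ and the variables.

Let $E\in\mathbb R^{\rho d\times2d}$ have as columns the coordinate vectors of the sources and sinks. For each block, impose the LMIs
$$
\begin{pmatrix}Y/\varepsilon&E^\top&0\\ E&I-X-X^\top+I_\rho\otimes C&W(X)\\0&W(X)^\top&I\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}C&\widehat X\\ \widehat X^\top&I\end{pmatrix}\succeq0.\tag{8}
$$
By (6), taking the Schur complement of the last identity block in the first LMI replaces its middle block by
$$M=(I-X)(I-X)^\top+I_\rho\otimes\big(C-\Gamma(X)\big).$$
Wherever $M\succ0$, the constraints (8) are therefore equivalent to
$$Y\succeq\varepsilon E^\top M^{-1}E,\qquad C\succeq\Gamma(X).\tag{9}$$
Collect the matrices $Y$ and $C$ of all blocks into one block-diagonal matrix $\mathbf Y$. Let $F(\mathbf Y)$ collect the right sides of (9).

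**Step 4: A fixed point.** Fix $t=t_\sigma$ and consider the equations
$$v_g=\prod_l\alpha_{g,l}(t,v)+\varepsilon R_g(\varepsilon,t,v),\qquad g\in[T].$$
At $\varepsilon=0$ they reduce to (4), whose Jacobian is unit triangular. By the implicit function theorem, they have a solution $v^*=v^\sigma+O(\varepsilon)$.

In each block, set
$$X^*=X(t,v^*),\qquad C^*=\Gamma(X^*),\qquad Y^*=\varepsilon E^\top(I-X^*)^{-\top}(I-X^*)^{-1}E.$$
A source has no incoming edge, so its column in $(I-X^*)^{-1}$ is its coordinate vector. By (5),
$$[Y^*]_g=\varepsilon\big[(I-X^*)^{-1}\big]_g=\varepsilon\omega_g^rv_g^*,$$
which agrees with (7). At this point $M=(I-X^*)(I-X^*)^\top\succ0$. Thus $F(\mathbf Y^*)=\mathbf Y^*$, and $\mathbf Y^*$ satisfies (8).

**Step 5: Pinning.** The weights of gate $g'$ involve $[Y]_g$ only for $g<g'$, with coefficients $O(\omega_{g'}/(\varepsilon\omega_g^r))=O(\varepsilon)$. The derivative of each $X$ with respect to $\mathbf Y$ is therefore $O(\varepsilon)$.

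At $\mathbf Y^*$ we have $X=O(\varepsilon)$ and $M=I+O(\varepsilon)$, and the derivative of $M$ is $O(1)$. Both right sides of (9) consequently have derivative $O(\varepsilon)$. For small $\varepsilon$, Lemma 5.6 applies to the convex set defined by (8).

Put $h_\sigma=\operatorname{tr}\mathbf Y^*$ and $\theta_\sigma=(t_\sigma,h_\sigma)$, and add the constraint $\operatorname{tr}\mathbf Y\le h$. At $(t,h)=\theta_\sigma$, the only feasible point is now $\mathbf Y^*$.

**Step 6: Reading a bit.** To read bit $\beta$ of word $i$, add the linear inequality
$$v_{2i-1}-2a\,v_{2i-2}+a^2\ge\tfrac14$$
for every $a\in[r]$ such that bit $\beta$ of $a-1$ is zero. Here $v_0=t$.

At $\mathbf Y^*$, the left side is $(z_i-a)^2+O(\varepsilon)$. The square is at most $1/16$ if $a=a_i$, and at least $9/16$ otherwise. For small $\varepsilon$, the system is thus feasible exactly when the requested bit is one. One $\varepsilon$ works for all of the finitely many $\sigma$.

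Finally, we check the size. The two LMIs of a block have total order $(3+\rho+\rho^2+\rho^3)d$. Even with all of the at most $r+1$ scalar inequalities added, the order is at most $2\rho^3d\le r^{10}d$, because $6\le\rho\le r^3$. The constraints therefore fit block-diagonally in the cones $\mathbb S_+^{m_j}$, with unused entries set to zero. ∎

### B.4 Proof of Lemma 5.8

An *$r$-ary stage* consists of disjoint compact intervals $\mathcal I_1,\dots,\mathcal I_r\subset(0,\infty)$ and convex functions $\phi_0,\phi_1,\phi_{\mathcal S}:\mathbb R\to\mathbb R\cup\{+\infty\}$, for $\mathcal S\subseteq[r]$. The functions must be finite on $(0,\infty)$ and satisfy two conditions:

- $\phi_1-\phi_0$ takes both strict signs on every $\mathcal I_a$;
- $\phi_{\mathcal S}<\phi_0$ on $\mathcal I_a$ if $a\in\mathcal S$, and $\phi_{\mathcal S}>\phi_0$ on $\mathcal I_a$ otherwise.

**Chaining the stages.** Take $T$ stages of arities $r_1,\dots,r_T$, indexed by superscripts. Choose $\kappa$ so large that the image of each interval of stage $g$ under $\kappa(\phi_1^g-\phi_0^g)$ contains all intervals of stage $g+1$. Introduce variables $U_g,V_g$, write $z_1=t$ and $z_{g+1}=\kappa(V_g-U_g)$, and impose
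$$U_g\ge\phi_0^g(z_g),\qquad V_g\ge\phi_1^g(z_g),\qquad\sum_g\varepsilon^g(U_g+V_g)\le h.$$

Encode $\sigma$ by digits $a_g\in[r_g]$ as in Appendix B.3. Taking preimages in reverse order gives $t_\sigma$ such that $z_g\in\mathcal I^g_{a_g}$ when all the epigraph constraints hold with equality. Let $h_\sigma$ be the weighted sum at this point.

In the variables $\varepsilon^gU_g$ and $\varepsilon^gV_g$, the lower bounds are $\varepsilon^g\phi^g_0(z_g)$ and $\varepsilon^g\phi^g_1(z_g)$. Convex functions are locally Lipschitz in the interior of their domains. The local Lipschitz constants of these lower bounds therefore tend to zero with $\varepsilon$. For small $\varepsilon$, Lemma 5.6, applied to diagonal matrices, shows that the equality point is the only feasible point at $(t_\sigma,h_\sigma)$.

The extra constraint $U_g\ge\phi^g_{\mathcal S}(z_g)$ then tests whether $a_g\in\mathcal S$. We obtain $\sum_g\lfloor\log r_g\rfloor$ bits using $2T+1$ epigraph constraints and one linear inequality.

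**Linear stages.** Take $\mathcal I_a=[a-\frac14,a+\frac14]$ and $\phi_0(z)=\max_{a\in[r]}(2az-a^2)$. Line $a$ is the strict maximum throughout $\mathcal I_a$, and this persists under small perturbations.

For small $\delta>0$, obtain $\phi_1$ by adding $\delta(z-a)$ to line $a$. Obtain $\phi_{\mathcal S}$ by adding $-\delta$ to line $a$ if $a\in\mathcal S$, and $\delta$ otherwise. Each epigraph needs $r$ inequalities, and $(2T+1)r+1\le4rT$. This proves part 1.

**Second-order stages.** For a positive vector $\alpha\in\mathbb R^{r+1}$, define
$$\phi[\alpha](z)=\min_{u\in\mathbb R^{r+1}}\Big\{\sum_j\alpha_j(u_j-1)^2:\ \sum_j\frac{\alpha_ju_j^2}{j}\le z\Big\}.$$
The inequality $\|w\|^2\le s$ is equivalent to membership of $(s+1,s-1,2w)$ in a second-order cone. The epigraph of $\phi[\alpha]$ therefore needs two cones of dimension $r+3$ and $r+1$ auxiliary variables. For $z>0$, Lagrangian duality gives
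$$\phi[\alpha](z)=\max_{\lambda\ge0}\{\psi_\alpha(\lambda)-\lambda z\},\qquad\psi_\alpha(\lambda)=\sum_{j=1}^{r+1}\frac{\alpha_j\lambda}{\lambda+j}.$$

We have $\psi_{\mathbf 1}'>0$ and $\psi_{\mathbf 1}''<0$ on $[0,\infty)$. Put $\phi_0=\phi[\mathbf 1]$ and $\mathcal I_a=\psi'_{\mathbf 1}([a-\frac14,a+\frac14])$. For $z$ near these intervals and $\alpha$ near $\mathbf 1$, the maximizer depends smoothly on $(\alpha,z)$. Hence, for any fixed $\beta\in\mathbb R^{r+1}$,
$$\lim_{\delta\to0}\frac{\phi[\mathbf 1+\delta\beta](z)-\phi_0(z)}{\delta}=\psi_\beta(\lambda)\qquad\text{at }z=\psi_{\mathbf 1}'(\lambda),$$
uniformly on the intervals.

By partial fractions, we can choose $\beta$ so that $\psi_\beta(\lambda)=\lambda\chi(\lambda)/\prod_j(\lambda+j)$, for any polynomial $\chi$ of degree at most $r$. For $\phi_1$, take $\chi(\lambda)=\prod_{a=1}^r(\lambda-a)$. For $\phi_{\mathcal S}$, take $\chi$ negative on $[a-\frac14,a+\frac14]$ when $a\in\mathcal S$ and positive there otherwise. This needs at most $r-1$ roots, placed at half-integers. A small $\delta>0$ then gives a stage.

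Use cones 1 and 2 for the query, cone 3 for the weighted sum, and cones $4g,\dots,4g+3$ for stage $g$, padding with zeros. The number of variables is at most
$$\sum_g(2r_g+4)+r_1+1\le6\sum_gr_g.$$
This proves part 2. ∎

### B.5 Proof of Theorem 5.9

Let $B^*$ be the largest number of bits of a decoder with at most $k/2$ variables. By Lemmas 5.4 and 5.5, it suffices to prove $\Phi=O(\log k+B^*)$.

**Linear inequalities.** If $\bar m\ge2k$, apply Lemma 5.8(1) with $T=\lfloor k/4\rfloor$ and $r=\lfloor\bar m/k\rfloor$. If $8\le\bar m<2k$, take $T=\lfloor\bar m/8\rfloor$ and $r=2$. Together with the trivial case $\bar m<8$, this gives
$$\min\{\bar m,k\}\log(2+\bar m/k)=O(1+B^*).\tag{10}$$

**Semidefinite blocks.** Put $\varrho=\max\{1,D/k\}$ and $D_0=D/\varrho=\min\{D,k\}$. We claim that
$$D_0\log(2\varrho)=O(1+B^*).\tag{11}$$

First suppose $D_0<2^{24}$. If $\varrho=1$, the claim is immediate. Otherwise $k<2^{24}$, and the claim follows from (10) and $\bar m\ge\sqrt D$.

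Now suppose $D_0\ge2^{24}$, and put $m_*=2^{10}\sqrt\varrho$. If the blocks of order below $m_*$ contribute at least $D/2$ to $D$, then
$$\bar m\ge\frac{D}{2m_*}=2^{-11}D_0\sqrt\varrho,$$
and (10) again implies (11).

Otherwise take $r=\lfloor2\varrho^{1/20}\rfloor$ and $d_j=\lfloor m_j/m_*\rfloor$. Then $r^{10}d_j\le m_j$ and
$$\sum_jd_j^2\ge\frac{D}{8m_*^2}=2^{-23}D_0.$$
While this sum exceeds $k/8$, decrease one positive $d_j$ by one. Each step reduces the sum by a factor of at most four. We end with
$$2\le\min\{2^{-23}D_0,\ k/32\}\le T=\sum_jd_j^2\le k/8.$$
Lemma 5.7 now gives $\Omega(D_0\log2\varrho)$ bits with at most $k/2$ variables. This proves (11).

**Second-order cones.** Suppose $p\le k$. Put $x_i=\min\{n_i,k/i\}$, which is nonincreasing in $i$. For $g\ge1$ with $4g+3\le p$, let $r_g=\lfloor\sqrt{x_{4g+3}}/6\rfloor$. Keep the initial segment of indices with $r_g\ge2$. These satisfy $r_g+3\le n_{4g+3}$, and
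$$6\sum_gr_g\le\sum_{g\le k/4}\sqrt{\frac{k}{4g}}\le\frac k2.$$
By Lemma 5.8(2), the sum of $\log(2x_{4g+3})$ over the kept indices is $O(B^*)$. Each discarded index has $x_{4g+3}<144$, and $p=O(1+B^*)$ by (10). Therefore
$$\sum_{i=1}^p\log(2x_i)\le6\log(2k)+4\sum_{g\ge1:\ 4g+3\le p}\log(2x_{4g+3})=O(\log k+B^*).\tag{12}$$

**Conclusion.** If $D+p\le k$, add (11) and (12). If $D+p>k$, then one of $D$ and $p$ is at least $(D+p)/2>k/2$, and we use (11) or (10), respectively. In both cases $\Phi=O(\log k+B^*)$. Theorem 5.3 supplies the matching upper bound. ∎

## C Proofs for Section 6.2

*Proof of Theorem 6.2.* The upper bound is Theorem 5.3. By (11) and Lemma 5.8(1), the cone $\mathbb S_+^{\lfloor m/2\rfloor}$ has a decoder with $\Omega(k\log(m^2/k))$ bits and at most $k/2$ variables.

Use the matrices $P$ and the constraint (3) from Appendix B.2, with the objective $-H\tau_j$. Arrange the coordinates $\tau_{j'}$, $j'\ne j$, in a square matrix $U$. Arrange all coordinates of $x$ in a square matrix $V$. Pad both with zeros to order $\lceil\sqrt n\rceil$, and add the constraints
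$$\tau_j\le1,\qquad\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\vartheta I&V\\V^\top&\vartheta I\end{pmatrix}\succeq0.$$
Their total order is at most $4\sqrt n+5\le m/2$, so they fit alongside the decoder. The second constraint forces $U=0$, and the third bounds the feasible region. The origin is feasible and the objective is at least $-H$ on the feasible region.

Choose $\vartheta$ large enough to admit the finitely many witnesses with $\tau=e_j$. If the requested bit is one, the loss is $-H$. If it is zero, no projected feasible point has $\tau_j>0$, so the loss is $0$. Thus $\Omega(nk^2\log(m^2/k))$ instances are gap-shattered.

Finally, multiply $A$ and $c$ by the same large constant. This shrinks the feasible region into the ball of radius $R$ and leaves every projected value unchanged. ∎
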